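# Verification of Spin-Glass Thermal States on Both Sides of the Glass Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent thermal state of a spin glass is a natural target for a quantum processor and a difficult one to verify. Its support is exponentially large but exponentially sparse, and local Markov chains explore it exponentially slowly. Here I show, for the Ising $p$-spin glass with large $p$, that verification is nevertheless efficient below the glass transition. Given the normalization of the target, its fidelity with an arbitrary $n$-qubit state can be estimated from a number of copies independent of $n$, using two ancilla qubits, $O(n)$ gates per copy and polynomial classical time. I also show that above the transition, verification in the standard spectral-gap framework is computationally equivalent to preparation. Both theorems are unconditional, and their ranges meet exactly at the critical temperature. If, as expected, low-energy configurations are hard to find, then verification in this framework is easy at high temperature, hard at intermediate temperature, and easy again in the glass phase, where preparation remains hard.

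## I. INTRODUCTION

Many quantum algorithms for sampling and optimization aim to produce the coherent thermal state $\sum_x\sqrt{\pi(x)}|x\rangle$ of a classical energy function. For glassy energy functions this is expected to be slow and unreliable, so one would particularly like to check the result. Bennink [1] singled out these states as an open case for verification. They are spread over exponentially many configurations, which defeats methods for sparse states. They also occupy an exponentially small fraction of the basis, which defeats the basic method of [1] and leaves its general version without a known importance sampler.

Later work has not supplied an efficient procedure for them. Classical shadows [2] need few copies, but in general exponentially long post-processing. The test of Gupta, He and O'Donnell [3] applies to every pure state, but it queries marginal probabilities, which for a spin glass are exponentially long sums. The tests of [4] are guaranteed for Haar-typical targets and use amplitudes in a second basis. The closest result is that of Huang, Preskill and Soleimanifar [5], who need only ratios of neighboring amplitudes. Their cost is set by the relaxation time of a local Markov chain, and this time is exponential in the glass phase [6]. All of this suggests that verification only gets harder as the temperature falls.

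In this paper I show that the glass phase is an easy case. There, a bounded number of clusters carries nearly all the thermal weight. Measuring a few copies of the unknown state reveals the clusters it occupies. Each cluster is exponentially large, but I prove that it can be summed over in polynomial time, which is enough to synthesize a reference state one qubit at a time. Above the transition the picture is different. A verifier there can be used to drag the thermal state of a self-generated instance onto any given random instance, so verifying is as hard as preparing.

Several ingredients have earlier sources. The controlled-swap circuit is adapted from [1], and the synthesis of a state from conditional probabilities is due to Grover and Rudolph [7]. The decomposition into nearly orthogonal clusters is due to Talagrand [8]. I prove the quantitative version needed here by the cavity method and an identity of Ghirlanda–Guerra type [9]. Rapid mixing near a fixed configuration has been proved for two-body models [10, 11], by trickle-down in [10], and samples were used to initialize multimodal chains in [12]. Dragging a state by measurements goes back to [13]. Weak measurements were used to produce planted thermal states in [14], and the indistinguishability of a planted $p$-spin instance was proved by Chen [15]. To my knowledge, neither of the two theorems below was known.

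The results have limits. The positive theorem requires large $p$ and an approximate value of the partition function. The hardness conclusion rests on a complexity assumption and concerns a defined class of tests. That class does not include arbitrary nonlinear statistics of many copies. No claim of near-term practicality is made.

## II. RESULTS

### A. The Target States

For $x\in\{\pm1\}^n$ let

$$H(x)=n^{-(p-1)/2}\sum_{i_1,\dots,i_p=1}^n J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},$$

where the couplings $J$ are independent standard Gaussians. Then $\mathbb E H(x)H(y)=nR(x,y)^p$, where $R(x,y)=x\cdot y/n$ is the overlap. Signs are chosen so that large $H$ is favored. Define

$$Z=\sum_x e^{\beta H(x)},\qquad \pi(x)=\frac{e^{\beta H(x)}}{Z},\qquad |\tau\rangle=\sum_x\sqrt{\pi(x)}\,|x\rangle .$$

The verifier knows $J$ and receives independent copies of an arbitrary density operator $\mu$. The quantity of interest is $F=\langle\tau|\mu|\tau\rangle$.

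Let $f(\beta)=\lim n^{-1}\mathbb E\ln Z$. The glass transition $\beta_c$ is the largest $\beta$ for which $f(\beta)=\ln2+\beta^2/2$. With $b=\sqrt{2\ln2}$, Talagrand [8] proved that

$$(1-2^{-p})\,b\le\beta_c\le b. \tag{1}$$

Throughout, $p$ and $\beta$ are fixed and $n$ is large. Implicit constants may depend on $p$ and $\beta$, and real numbers are handled to polynomially many bits.

### B. The Algorithm

Set $\rho=p^{-18}$. Call $x$ *deep* if $H(x)\ge(b-\rho/3)n$, and let

$$B(x)=\{y:|R(x,y)|\ge1-2\rho\}.$$

This is the union of the Hamming balls of radius $\rho n$ about $x$ and $-x$. The algorithm is given an approximation $\tilde Z$ of $Z$. It begins with two preparatory steps:

1. Measure $k$ copies of $\mu$ in the computational basis. Retain an outcome if it is deep and does not lie in $B(x)$ for any $x$ already retained. Let $U$ be the union of the sets $B(x)$ of the retained outcomes. If $U$ is empty, output 0.
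2. Fix a random string. With this string, the counting procedure of Lemma 2 below gives, for each prefix $z$, a definite estimate $\hat Z(z)$ of $\sum e^{\beta H(y)}$ over the $y\in U$ that begin with $z$. Put
$$q(s|z)=\frac{\hat Z(zs)}{\hat Z(z{+})+\hat Z(z{-})},\qquad s=\pm1,$$
with $q=1/2$ if the denominator vanishes. These numbers are computed only when needed.

It then runs the following circuit $N$ times, producing two strings $x,y$ in each run:

3. Take a copy of $\mu$ and prepare a control qubit in $(|0\rangle+|1\rangle)/\sqrt2$.
4. For $i=1,\dots,n$, prepare a helper qubit in $\sum_s\sqrt{q(s|y_{<i})}|s\rangle$ if the control is 0, and in $\sum_s\sqrt{q(s|x_{<i})}|s\rangle$ if it is 1. Swap the helper with qubit $i$ of $\mu$ if the control is 1. Measure qubit $i$ to obtain $x_i$ and the helper to obtain $y_i$.
5. Measure the Pauli operator $X$ on the control.

The estimate $\tilde F$ is $\hat Z(\emptyset)/\tilde Z$ times the mean of the outcomes of step 5.

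### C. Performance

#### 1. Cost of a Given Precision

**Theorem 1.** *For every $\bar\beta$ there is a $p_0$ such that the following holds for $p\ge p_0$ and $\beta_c<\beta\le\bar\beta$. The number $1-f'(\beta)/\beta$ is positive; fix any smaller $\theta>0$. Let $\epsilon,\delta\in(1/n,1/2)$ and $|\tilde Z/Z-1|\le\epsilon/10$. With probability at least $1-\delta-O(1/(n\epsilon^2))$ over $J$, and then for every $\mu$, the algorithm with*

$$k=O\big((\epsilon^2\delta)^{-1-1/\theta}\big),\qquad N=O\big(\epsilon^{-2}\log(1/\delta)\big)$$

*achieves $|\tilde F-F|\le\epsilon$ with probability at least $1-\delta$. Each run uses two ancilla qubits and $O(n)$ gates. The total classical time is polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

For $\beta>b$, any $\theta<1-b/\beta$ is admissible. The theorem places no restriction on the errors in $\mu$. It detects, for example, wrong relative phases between clusters, to which local tests are blind.

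The number $\tilde Z$ tells the verifier how much weight lies in clusters it has not seen. It is available in any access model that provides normalized amplitudes. Without it, the algorithm still estimates $ZF$, and so can compare the fidelities of different devices.

#### 2. Robustness to Atypical Couplings

A user does not have to trust that $J$ is typical. For every $J$, the numbers $\alpha_x=\prod_i\sqrt{q(x_i|x_{<i})}$ form a unit vector, and the circuit estimates $\langle\alpha|\mu|\alpha\rangle$ without bias (Section III B). The overlap $\langle\alpha|\tau\rangle$ is the mean of $\tau_y/\alpha_y$ for $y$ drawn from $\alpha_y^2$. This variable has second moment at most 1, so its mean can be estimated classically to about the accuracy of $\tilde Z$. The triangle inequality

$$\arccos\sqrt F\le\arccos\sqrt{\langle\alpha|\mu|\alpha\rangle}+\arccos\langle\alpha|\tau\rangle$$

then gives a lower bound on $F$ that is valid for every instance.

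### D. Above the Glass Transition

The standard framework for verification [16] repeats a one-copy test whose acceptance probability separates the target from all distant states. I enlarge it by granting the test trusted thermal samples, which I call *seeds*.

**Definition.** Fix $0<\epsilon<1/2$. A *gapped test with $k$ seeds* is a polynomial-time quantum algorithm that receives $J$, $k$ configurations and one copy of $\mu$, and either passes or fails. It has an efficiently computable threshold $t$ and a margin $\gamma\ge1/\mathrm{poly}(n)$. With probability at least $1-n^{-2/3}$ over $J$ and independent seeds drawn from $\pi$, it must

- pass $\tau$ with probability at least $t+\gamma$, and
- pass every $\mu$ having $F\le1-\epsilon$ with probability at most $t-\gamma$.

The test may also receive a number within relative error $n^{-1/4}$ of $Z$, and must then work for every such number.

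The test may use any polynomial-size circuit. The methods of [1, 3–5], direct fidelity estimation [17] and certification by a gapped parent Hamiltonian [16] all compare the mean of a one-copy statistic with a threshold, and so are of this type when they are efficient.

**Theorem 2.** *Let $p\ge6$, $0<\beta<\beta_c$ and $0\le k\le n^{(p-6)/4}$. If a gapped test with $k$ seeds exists, then a polynomial-time quantum algorithm, given only $J$, outputs a state $\omega_J$ with*

$$\mathbb E\langle\tau|\omega_J|\tau\rangle\ge(1-\epsilon)^2-o(1).$$

*Conversely, an algorithm that prepares $\tau$ with fidelity at least $1-\epsilon^2/25$ gives a test without seeds that meets both conditions of the definition on the same instances.*

The test is needed at only one temperature, in contrast to annealing arguments [13].

To draw a hardness conclusion, consider the following assumption for a constant $e_*\in(0,\beta_c)$.

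**Assumption.** No polynomial-time quantum algorithm finds $x$ with $H(x)\ge e_*n$ with probability bounded away from zero.

For any $e_*>0$ and large enough $p$, the analogous statement is known for broad classes of stable algorithms [18]. For general algorithms it is a conjecture. It concerns the dense model only; in diluted models, algebraic methods can pass stability barriers [19].

**Corollary 3.** *Let $p\ge p_0(\bar\beta)$ and suppose the Assumption holds.*

1. *For $e_*<\beta<\beta_c$, there is no gapped test with at most $n^{(p-6)/4}$ seeds.*
2. *For $\beta_c<\beta\le\bar\beta$, no polynomial-time quantum algorithm prepares $\tau$ with expected fidelity bounded away from zero, even given $Z$ to inverse-polynomial relative accuracy. Nevertheless Theorem 1 applies, and a gapped test with $\lceil n^{1/\theta}\rceil$ seeds exists.*

For $\beta\ge2$ one can take $\theta=2/5$, so the test in part 2 lies in the very class that part 1 excludes. At sufficiently high temperature, rapid mixing [20] makes the test of [5] efficient. Cooling therefore takes this class of tests from easy to hard and back to easy.

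## III. METHODS

### A. Structure of the Glass Phase

"With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-cn}$ for some $c>0$. Brackets $\langle\cdot\rangle$ denote averages over independent samples $x^1,x^2,\dots$ from $\pi$.

I use two published facts besides (1). The limit $f$ exists [21]. It is continuously differentiable, and it is concave as a function of $\beta^2$ [22].

The function $f$ is also convex in $\beta$. A union bound gives $\max|H|\le(b+\eta)n$ w.o.p. for each $\eta>0$, so $f'\le b$. Since $\ln Z$ is $\beta\sqrt n$-Lipschitz in $J$, it is within $\eta n$ of $nf(\beta)$ w.o.p. Apply this to the Chernoff bound

$$\pi\big(\pm(H-nf'(\beta))>\eta n\big)\le e^{-s(\eta\pm f'(\beta))n}Z_{\beta\pm s}/Z_\beta$$

with small $s$. The result is

$$\mathbb E\,\pi\big(|H/n-f'(\beta)|>\eta\big)\le e^{-cn}. \tag{2}$$

For $\beta>\beta_c$, convexity in $\beta$ and concavity in $\beta^2$ give

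$$\beta_c\le f'(\beta)\le\frac{2(f(\beta)-\ln2)}{\beta}<\beta. \tag{3}$$

Thus $1-f'(\beta)/\beta>0$. By (1)–(3), for large $p$ a thermal sample is deep w.o.p.

Theorem 1 rests on three lemmas, each stated under its hypotheses.

**Lemma 1 (overlap gap).** *W.o.p., any two deep configurations have $|R|\le1/p$ or $|R|\ge1-2\rho$.*

The proof is in Appendix A. If $x,x'$ are deep and $B(x)$ meets $B(x')$, then $|R(x,x')|\ge1-4\rho$, so $x'\in B(x)$. Hence "$x'\in B(x)$" is an equivalence relation on deep configurations. Call its classes *clusters*. The sets $B(x)$ of different clusters are disjoint.

**Lemma 2 (counting).** *W.o.p., the following holds for every deep $x$ and every prefix $z$. The sum of $e^{\beta H(y)}$ over the $y\in B(x)$ that begin with $z$ can be approximated to relative error $\eta$, with failure probability $\zeta$, in classical time $\mathrm{poly}(n,1/\eta,\log(1/\zeta))$.*

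**Lemma 3 (covering).** *Uniformly in $m\ge1$,*

$$\mathbb E\Big\langle\pi\Big(\big(B(x^1)\cup\dots\cup B(x^m)\big)^c\Big)\Big\rangle\le m^{-\theta}+O(1/n).$$

### B. Proof of Correctness

First consider the circuit, with a pure input $\sum_x\mu_x|x\rangle$. In the branch where the control is 0, the input supplies $x$ and the successive helpers supply $y$, with amplitude $\alpha_y$. In the other branch the roles are exchanged. The unnormalized state of the control after the outcomes $x,y$ is therefore

$$(\mu_x\alpha_y|0\rangle+\mu_y\alpha_x|1\rangle)/\sqrt2 .$$

The mean of $X$ is $\sum_{x,y}\mathrm{Re}(\bar\mu_x\alpha_x\mu_y\alpha_y)=|\sum_x\alpha_x\mu_x|^2$. By linearity it is $\langle\alpha|\mu|\alpha\rangle$ for a mixed input.

Put $\eta=\epsilon/10$ and $m=\lceil(\eta^2\delta)^{-1/\theta}\rceil$. Let $V$ be the union of the clusters of $m$ thermal samples. Since $m$ is polynomial in $n$, all the samples are deep w.o.p., and Lemma 3 gives $\mathbb E\,\pi(V^c)\le\eta^2\delta+O(1/n)$. By Markov's inequality, with probability $1-\delta-O(1/(n\epsilon^2))$ over $J$, some union $V$ of at most $m$ clusters has $\pi(V^c)\le\eta^2$. Fix such a $J$, for which Lemmas 1 and 2 also hold, and fix any $\mu$.

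Write $P_S$ for the projector onto a set $S$ of configurations. A cluster containing an outcome of step 1 lies inside $U$. A cluster with weight $w$ under $\mu$ is missed with probability $(1-w)^k$, and $w(1-w)^k\le1/k$. Hence

$$\mathbb E\,\mathrm{Tr}\,\mu P_{V\setminus U}\le m/k.$$

With $k=\lceil2m/(\eta^2\delta)\rceil$, this trace is at most $\eta^2$ except with probability $\delta/2$. In that case $F_U=\langle\tau|P_U\mu P_U|\tau\rangle$ satisfies

$$|F-F_U|\le2\|\mu^{1/2}P_{U^c}\tau\|\le2\|P_{V^c}\tau\|+2(\mathrm{Tr}\,\mu P_{V\setminus U})^{1/2}\le4\eta .$$

Let $\tau_U$ be $P_U\tau$ normalized, so that $F_U=\pi(U)\langle\tau_U|\mu|\tau_U\rangle$. Apply Lemma 2 with relative error $\eta^2/(2n)$ and $\zeta=\delta/(4k2^{n+1})$. Except with probability $\delta/4$, the fixed random string is then good for all retained outcomes and all prefixes at once.

In that case $\alpha_x^2\ge(1-\eta^2)\pi(x)/\pi(U)$ on $U$. So $\alpha$ and $\tau_U$ are within trace distance $\eta$. Also $\hat Z(\emptyset)/\tilde Z$ is within $3\eta$ of $\pi(U)$. By Hoeffding's inequality, the mean of step 5 is within $\eta$ of its expectation except with probability $\delta/4$. The errors total at most $9\eta<\epsilon$.

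Only $O(nN)$ prefixes are ever evaluated, and the helper qubit is reused. This proves Theorem 1. ∎

### C. Derivation of the Covering Bound

The input is the following estimate, proved in Appendix C.

**Lemma 4.** $\mathbb E\langle R(x^1,x^2)^2\,\mathbf 1\{|R(x^1,x^2)|<1/2\}\rangle=O(1/n)$.

Let $I_m$ be the indicator that none of $x^2,\dots,x^m$ lies in $B(x^1)$. Put $W=\pi(B(x^1))$ and

$$A_m=\mathbb E\langle I_m\rangle=\mathbb E\langle(1-W)^{m-1}\rangle .$$

Since $y\in B(x)$ exactly when $x\in B(y)$, the left side of Lemma 3 is $A_{m+1}$.

Write $R_{1l}=R(x^1,x^l)$. Gaussian integration by parts gives

$$\frac{\mathbb E\langle I_mH(x^1)\rangle}{\beta n}=\mathbb E\Big\langle I_m\Big(1+\sum_{l=2}^mR_{1l}^p-mR_{1,m+1}^p\Big)\Big\rangle. \tag{4}$$

Because $(1-\theta)\beta>f'(\beta)$, eq. (2) and Cauchy–Schwarz bound the left side by $(1-\theta)A_m+e^{-cn}$, uniformly in $m$.

Split $\sum_y\pi(y)R(x^1,y)^p=u+v$, where $u$ sums over $y\notin B(x^1)$ and $v$ over $y\in B(x^1)$. Then $v\le W$, and Lemmas 1 and 4 give $\mathbb E\langle|u|\rangle=O(1/n)$. The right side of (4) equals

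$$A_m-m\,\mathbb E\langle(1-W)^{m-1}v\rangle+\mathbb E\big\langle u\,[(m-1)W(1-W)^{m-2}-(1-W)^{m-1}]\big\rangle .$$

The square bracket is a difference of two binomial probabilities, so its modulus is at most 1. The whole expression is thus at least $A_m-m(A_m-A_{m+1})-O(1/n)$. Comparing the two sides,

$$A_{m+1}\le\Big(1-\frac\theta m\Big)A_m+\frac{C}{nm}.$$

Subtract $C/(\theta n)$ from both sides and iterate from $A_1=1$. This gives

$$A_{m+1}\le\prod_{l=1}^m(1-\theta/l)+\frac{C}{\theta n}\le m^{-\theta}+O(1/n).\qquad∎$$

### D. Derivation of the Counting Algorithm

Let $y^S$ denote $y$ with the spins in $S$ flipped. Define the symmetric matrix $D(y)$, with zero diagonal, by

$$D(y)_{ij}=H(y^{\{i,j\}})-H(y^{\{i\}})-H(y^{\{j\}})+H(y).$$

Set $\sigma=p^{-7}$. Appendix B proves the following.

**Lemma 5.** *W.o.p., $\|D(y)\|\le20p^2$ for all $y$. Moreover, for every deep $x$ and every $y\in B(x)$, each principal submatrix of $D(y)$ of size at most $\sigma n$ has norm at most $1/p$.*

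The set to be summed over in Lemma 2 is a disjoint union of $O(n)$ slices

$$\{x_0^S:S\subseteq A,\ |S|=\ell\}.$$

Here $x_0$ is $\pm x$ with its prefix overwritten by $z$, and $A$ is the set of remaining sites. We have $\ell\le\rho n$, and $x_0^S\in B(x)$ whenever $|S|\le\ell$. Slices that are empty or have $\ell\le1$ are summed directly.

For the others, fix $\beta'\in[0,\beta]$ and give $S$ the weight $e^{\beta'H(x_0^S)}$. The *down-up walk* removes a uniformly random element of $S$ and then adds an element with probability proportional to the resulting weight.

The *link* of a set $S_0$ is the graph on $A\setminus S_0$ in which the edge $ij$ carries the total weight of the $\ell$-sets containing $S_0\cup\{i,j\}$. All links here are connected. I use two published results about them.

- Oppenheim [23]: if the random walks on all links with $|S_0|=\ell-2$ have second eigenvalue at most $\lambda<1/\ell$, then those with $|S_0|=\ell-j$ have second eigenvalue at most $\lambda/(1-(j-2)\lambda)$.
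- Alev and Lau [24]: if all links have second eigenvalue at most $\lambda'$, then the down-up walk has spectral gap at least $(1-\lambda')^{\ell-1}/\ell$.

Consequently $\lambda=1/(2\ell)$ implies a gap of at least $1/(e\ell)$.

Fix $|S_0|=\ell-2$ and $y=x_0^{S_0}$. Up to scale, the edge weights of the link are $a_ia_j(1+M_{ij})$ for $i\ne j$, where

$$a_i\propto e^{\beta'H(y^{\{i\}})},\qquad\sum_ia_i=1,\qquad M_{ij}=e^{\beta'D(y)_{ij}}-1.$$

Lemma 5 gives $|D_{ij}|\le1/p$, so $|M_{ij}-\beta'D_{ij}|\le\beta^2D_{ij}^2$. Bounding row sums yields $\|M\|\le\beta\|D\|+\beta^2\|D\|^2$, and likewise for every principal submatrix. For $p\ge p_0$ it follows that $\|M\|\le K:=p^5$, and that principal submatrices of $M$ of size at most $\sigma n$ have norm at most $1/2$.

Take a function $\phi$ with $\sum_ia_i\phi_i=0$, and put $u_i=a_i\phi_i$. The quadratic form of the edge weights at $\phi$ equals $-\|u\|^2+u^TMu$. Write $u=u'+u''$, where $u'$ is supported on the fewer than $\sigma n$ vertices with $a_i>1/(\sigma n)$ and $u''$ on the rest. Then

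$$-\|u\|^2+u^TMu\le-\tfrac12\|u'\|^2+2K\|u'\|\|u''\|+K\|u''\|^2\le3K^2\|u''\|^2 .$$

A vertex with $a_i\le1/(\sigma n)$ has weighted degree $d_i\ge a_i(1-a_i)/2\ge a_i/4$. Hence $\|u''\|^2\le\frac4{\sigma n}\sum_id_i\phi_i^2$. By the Courant–Fischer theorem, the second eigenvalue of the link is at most

$$\frac{12K^2}{\sigma n}=\frac{12p^{17}}n\le\frac1{2\ell}.$$

The down-up walk therefore has gap at least $1/(e\ell)$ for every $\beta'\le\beta$. It is positive semidefinite and its stationary probabilities are at least $e^{-O(n)}$, so it mixes in polynomial time.

At $\beta'=0$ the slice sum is a binomial coefficient. Increase $\beta'$ in steps $s\le1/n$. The ratio of successive sums is the mean of $e^{sH}\in[e^{-2},e^2]$, which is estimated by sampling. Multiplying the $O(n)$ ratios and taking a median of repetitions proves Lemma 2. ∎

### E. Derivation of the Reduction to Preparation

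Now let $p\ge6$ and $\beta<\beta_c$. Put $\kappa=\beta n^{-(p-1)/2}$ and $L=Z/\mathbb EZ$, where $\mathbb EZ=2^ne^{\beta^2n/2}$. Adding $\kappa x^{\otimes p}$ to $J$ adds $\beta nR(x,\cdot)^p$ to $H$.

Consider two laws for $(J,x^1,\dots,x^k)$:

- Under $\mathsf Q_k$, the tensor $J$ is standard Gaussian and the $x^j$ are independent thermal samples.
- Under $\mathsf P_k$, the $x^j$ are independent and uniform, and $J=G+\kappa\sum_j(x^j)^{\otimes p}$ with $G$ standard Gaussian.

Appendix D proves the following.

**Lemma 6.** *$\mathbb E|L-1|=O(n^{-(p-2)/4})$. For $k\le n^{(p-6)/4}$, the total variation distance between $\mathsf P_k$ and $\mathsf Q_k$ is $O(1/n)$.*

Let $J^*$ be the given instance, and write $\tau_J$ for the target belonging to couplings $J$.

**A free starting instance.** Begin with the uniform superposition. For each index tuple $I=(i_1,\dots,i_p)$, draw $r$ from the law of $|\mathcal N(\kappa,1)|$. Let $\Pi_I$ be the diagonal operator with entries $x_{i_1}\cdots x_{i_p}$. Perform the measurement with Kraus operators

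$$\frac{\exp(\pm\kappa r\,\Pi_I/2)}{\sqrt{2\cosh\kappa r}},$$

and record $J^\circ_I=\pm r$.

On a basis state $x$, the record has law $\mathcal N(\kappa x_{i_1}\cdots x_{i_p},1)$. So $J^\circ$ has its law under $\mathsf P_1$. The product of the Kraus operators is proportional to $e^{\beta H_{J^\circ}/2}$, so the register is left exactly in $\tau_{J^\circ}$. By Lemma 6, at a cost $O(1/n)$ in probability, I may treat $J^\circ$ as standard Gaussian.

**A path with free seeds.** Draw $k$ uniform configurations $x^j$, set $S=\kappa\sum_j(x^j)^{\otimes p}$, and define

$$J(s)=J^\circ\cos s+J^*\sin s+S,\qquad0\le s\le\pi/2 .$$

For each fixed $s$, the pair consisting of $J(s)$ and the seeds has law $\mathsf P_k$. Divide the path into $T=\lceil n^{3/5}\rceil$ equal steps, with grid points $s_j$. At each grid point, give the test these seeds and the normalization $\mathbb EZ$.

By Lemma 6 and Markov's inequality, that normalization is out of tolerance with probability $O(n^{-3/4})$. The test therefore violates its guarantee at a given point with probability $O(n^{-2/3})$. With probability $1-o(1)$ it is valid at all $T+1$ points.

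**Continuity.** The derivative $\dot J(s)$ is a standard Gaussian tensor independent of $J(s)$. Direct differentiation gives

$$\|\partial_s\tau_{J(s)}\|^2=\tfrac{\beta^2}4\mathrm{Var}_{\pi}(H_{\dot J}).$$

By independence and Jensen's inequality, $\mathbb E\|\partial_s\tau_{J(s)}\|^8=O(n^4)$. Hölder's inequality then gives

$$\mathbb E\sum_j\|\tau_{J(s_{j+1})}-\tau_{J(s_j)}\|^8=O(n^4/T^7)=o(1).$$

So all steps are $o(1)$ with probability $1-o(1)$.

The seeds also barely change the endpoints. For $J=J^\circ$ or $J^*$, put $\Delta(x)=\beta^2n\sum_jR(x,x^j)^p$. By Jensen's inequality,

$$\langle\tau_J|\tau_{J+S}\rangle=\sqrt{Z_J/Z_{J+S}}\,\langle e^{\Delta/2}\rangle_J\ge\sqrt{Z_J/Z_{J+S}}\;e^{-\langle|\Delta|\rangle_J/2}.$$

The seeds are independent of $J$, so $\mathbb E\langle|\Delta|\rangle_J=O(kn^{1-p/2})=o(1)$. Both partition functions are $(1+o(1))\mathbb EZ$ in probability, by Lemma 6. The overlap thus tends to 1 in probability.

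**Dragging.** Let $\Omega_j$ be the acceptance operator of the test at $s_j$. Its largest eigenvalue is at least $t+\gamma$, so its top eigenvector $\psi_j$ has fidelity greater than $1-\epsilon$ with $\tau_{J(s_j)}$. The span of its top two eigenvectors contains a vector orthogonal to that target. Hence its second eigenvalue is at most $t-\gamma$.

Marriott–Watrous amplification [25] decides, from one input register, whether an eigenvalue of $\Omega_j$ is above $t+\gamma$ or below $t-\gamma$, with error $e^{-n}$ in time $\mathrm{poly}(n,1/\gamma)$. Running it coherently, copying the answer and uncomputing implements the projective measurement "is the state $\psi_j$?" with exponentially small error.

Apply this measurement for $j=0$ to $\tau_{J^\circ}$. It yields $\psi_0$ with probability at least $1-\epsilon-o(1)$. By continuity and the triangle inequality for angles,

$$c_j:=|\langle\psi_j|\psi_{j+1}\rangle|^2\ge(1-2\epsilon)^2-o(1).$$

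To advance from $\psi_j$, measure for $\psi_{j+1}$. On failure, measure for $\psi_j$ and then for $\psi_{j+1}$ again, and repeat. The state remains in the plane of these two vectors, and each further round succeeds with probability $2c_j(1-c_j)$. The probability of no success in $n$ further rounds is

$$(1-c_j)\big(1-2c_j(1-c_j)\big)^n=O(1/n).$$

Since $T=o(n)$, all steps succeed with probability $1-o(1)$. The final state $\psi_T$ has fidelity at least $1-\epsilon-o(1)$ with $\tau_{J^*}$. This proves the first part of Theorem 2.

For the converse, a state $\omega$ of fidelity at least $1-\epsilon^2/25$ is within trace distance $\epsilon/5$ of $\tau$. The swap test against $\omega$ passes with probability $(1+\mathrm{Tr}\,\omega\mu)/2$. This is at least $1-\epsilon/10$ for $\mu=\tau$, and at most $1-2\epsilon/5$ when $F\le1-\epsilon$. ∎

### F. Proof of Corollary 3

By (2), measuring a state of constant fidelity with $\tau$ gives $H\ge(f'(\beta)-o(1))n$ with constant probability. We have $f'(\beta)=\beta$ for $\beta<\beta_c$, and $f'(\beta)\ge\beta_c$ for $\beta>\beta_c$. Part 1 now follows from Theorem 2.

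The hardness in part 2 follows in the same way. An approximation of $\ln Z=O(n)$ has only polynomially many possible values, so one can try them all and keep the best configuration.

Finally, use $\lceil n^{1/\theta}\rceil$ thermal seeds in place of the outcomes of step 1. Lemma 3 gives $\pi(U)\ge1-\epsilon^2/100$ except with probability $O(1/n)$. Then $\alpha$ is within trace distance $\epsilon/5$ of $\tau$, apart from a counting failure that can be made exponentially unlikely. One run of the circuit is a swap test against $\alpha$, and hence a gapped test. ∎

## IV. CONCLUSION

For the $p$-spin glass, neither intermediate concentration nor slow mixing prevents efficient verification. Below the glass transition the fidelity of any laboratory state can be estimated from a constant number of copies, with a circuit much like that of [1]. Above the transition, any efficient gapped test would prepare the state. Under the Assumption, the hard temperatures are thus intermediate ones, where the measure is known to shatter into exponentially many clusters [26].

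Two questions remain. The first is whether the reduction extends to arbitrary collective tests on many copies. The second is whether efficient verification survives for small $p$, or at fixed $p$ down to zero temperature. In the latter regime the clusters are predicted to become marginally stable [27], and the counting argument used here no longer applies.

## APPENDIX A: THE OVERLAP GAP

This is a first-moment argument of the kind used in [8, 18]. Let $h$ be the binary entropy in nats, and write $|R|=r=1-2t$.

There are at most $2^{n+1}e^{nh(t)}$ pairs with this $r$. A tail bound on $H(x)+H(y)$ shows that both members are deep with probability at most $\exp(-n(b-\rho/3)^2/(1+r^p))$. The expected number of deep pairs is therefore at most $2\exp(n[\Gamma(r)+0.8\rho])$, where

$$\Gamma(r)=h(t)-\ln2\cdot\frac{1-r^p}{1+r^p}.$$

The fraction is at least $\tanh(pt)$. For large $p$ there are three ranges:

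- If $\rho\le t\le1/p$, then $\Gamma\le t(1+18\ln p)-\tfrac34pt\ln2\le-t$.
- If $1/p\le t\le1/10$, then $\Gamma\le h(1/10)-\ln2\tanh1<-1/5$.
- If $1/p\le r\le4/5$, then $\Gamma\le2r^p-r^2/2\le-1/(4p^2)$.

In every case $\Gamma\le-\rho$. A union bound over the $O(n)$ values of $r$ proves Lemma 1. ∎

## APPENDIX B: INTERACTIONS NEAR A DEEP CONFIGURATION

Expand $H(y)=\sum_T\hat H_T\prod_{i\in T}y_i$. The $\hat H_T$ are independent centered Gaussians of variance $nw_T$. Here $w_T$ is the probability that $T$ is the set of indices drawn an odd number of times in $p$ uniform draws. Thus only $|T|\le p$ occurs, and $\sum_{T\ni i,j}w_T\le p^2/n^2$ for $i\ne j$.

For a unit vector $u$,

$$u^TD(y)u=4\sum_T\hat H_T\prod_{i\in T}y_i\sum_{i\ne j\in T}u_iu_j .$$

By Cauchy–Schwarz its variance is at most $16p^4/n$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net, and such a net exists with at most $9^n$ points. A union bound over the net and all $y$, at level $10p^2$, gives $\|D(y)\|\le20p^2$ w.o.p.

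Now let $u$ have at most $\sigma n$ nonzero entries. For any $x$,

$$|\mathrm{Cov}(u^TD(y)u,H(x))|\le4p^2\|u\|_1^2/n\le4p^2\sigma .$$

So $u^TD(y)u$ is the sum of two terms. The first is a multiple of $H(x)$, of modulus at most $8p^2\sigma$ when $|H(x)|\le2n$. The second is a centered Gaussian independent of $H(x)$, with variance at most $16p^4/n$. Its modulus exceeds $1/(4p)$ with probability at most $2e^{-n/(512p^6)}$.

The expected number of deep $x$ is at most $e^{b\rho n/3}$. For each $x$, the number of choices of $y\in B(x)$, of a support of size $\lfloor\sigma n\rfloor$ and of a net point is at most $2e^{n(h(\rho)+h(\sigma))}9^{\sigma n}$. The product of these counts is $\exp(O(np^{-7}\ln p))$, with an absolute implicit constant.

By the independence just noted, the expected number of violations is exponentially small for large $p$. All the submatrices therefore have norm at most $2(1/(4p)+8p^{-5})\le1/p$ w.o.p. This proves Lemma 5. ∎

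## APPENDIX C: NEAR-ORTHOGONALITY OF DISTINCT CLUSTERS

Let $Q$ be the expectation in Lemma 4, and let $r=R-x_n^1x_n^2/n$. By Lemma 1, two thermal samples have $|R|$ near $1/2$ only with exponentially small probability. Symmetry among the sites therefore gives

$$Q=\mathbb E\langle x_n^1x_n^2\,r\,\mathbf 1\{|r|<1/2\}\rangle+O(1/n). \tag{5}$$

Write $H(x)=H_0(y)+x_ng(y)$, where $y$ comprises the first $n-1$ spins. The Gaussian fields $H_0$ and $g$ are independent. The covariance of $g$ is

$$C(y,z)=\tfrac n2\big[(r+1/n)^p-(r-1/n)^p\big],\qquad|C|\le p(|r|+1/n)^{p-1}\le p,$$

where $r=r(y,z)=y\cdot z/n$.

Let $\nu$ be the Gibbs measure of $H_0$. The marginal of $\pi$ on $y$ has density $\cosh(\beta g)/\nu[\cosh\beta g]$ with respect to $\nu$. Since $\cosh\ge1$, Jensen's inequality shows that every nonnegative function $\chi(y^1,y^2)$ satisfies

$$\mathbb E\,\nu^{\otimes2}[\chi]\le e^{\beta^2p}\,\mathbb E\langle\chi\rangle .$$

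This has two consequences. First, two samples from $\nu$ have $|r|\le2/p$ or $|r|\ge1-3\rho$ w.o.p. Second,

$$Q_0:=\mathbb E\,\nu^{\otimes2}[r^2\mathbf 1\{|r|<1/2\}]\le e^{\beta^2p}Q+O(1/n).$$

Fix $H_0$ and $y^1$, and let $\mathcal B=\{y:|r(y^1,y)|\ge1/2\}$. For $t\in[0,1]$, let $g_t$ be the centered Gaussian field with covariance $tC$ between $\mathcal B$ and $\mathcal B^c$, and covariance $C$ otherwise. Define

$$\Psi(g)=\frac{\sinh(\beta g(y^1))\;\nu[\mathbf 1_{\mathcal B^c}\,r(y^1,\cdot)\sinh\beta g]}{\nu[\cosh\beta g]^2},\qquad\Phi(t)=\mathbb E_g\Psi(g_t).$$

The average of $\Phi(1)$ over $H_0$ and $y^1\sim\nu$ is the expectation in (5). Also $\Phi(0)=0$, because negating $g_0$ on $\mathcal B$ preserves its law and negates $\Psi$. Gaussian interpolation gives

$$\Phi'(t)=\sum_{y\in\mathcal B,\,z\notin\mathcal B}C(y,z)\,\mathbb E_g\,\partial_y\partial_z\Psi(g_t),$$

where $\partial_y$ differentiates with respect to $g(y)$.

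Each derivative acts on the numerator or the denominator, producing four terms with coefficients $1,-2,-2,6$. In each term the denominator is at least 1, and there are at most four hyperbolic factors. Their product has expected modulus at most $e^{8\beta^2p}$, by Hölder's inequality. Apart from its coefficient, each term is thus bounded by

$$\beta^2e^{8\beta^2p}\,\nu^{\otimes3}\big[\,|r(y^1,y^2)|\,\mathbf 1\{y^2\notin\mathcal B\}\;|C(y,z)|\,\mathbf 1\{y\in\mathcal B,z\notin\mathcal B\}\big].$$

The average is over $y^2,y^3,y^4$, with $y\in\{y^1,y^3\}$ and $z\in\{y^2,y^4\}$.

Now average over $H_0$ and $y^1$. Outside an exponentially unlikely event, the indicators force $|r(y^1,y)|\ge1-3\rho$ and $|r(y^1,z)|\le2/p$. Then $|r(y,z)|\le3/p$, and

$$|C(y,z)|\le p(4/p)^{p-2}\big(|r(y,z)|+1/n\big).$$

Cauchy–Schwarz yields

$$Q\le11\beta^2p\,e^{8\beta^2p}(4/p)^{p-2}Q_0+O(1/n)\le11\beta^2p\,e^{9\beta^2p}(4/p)^{p-2}Q+O(1/n).$$

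For $p\ge p_0(\bar\beta)$ the last coefficient is at most $1/2$. Hence $Q=O(1/n)$. ∎

## APPENDIX D: QUIET PLANTING

**A bound in the planted model.** Plant a uniform configuration $x^*$ with strength $\lambda$, so that $H=H_G+\lambda nR(x^*,\cdot)^p$. Denote this law by $\mathbb P^\lambda$. Its couplings have density $Z_\lambda/\mathbb EZ_\lambda$ with respect to the standard Gaussian law. Below, $\mathbb E$ always refers to the standard Gaussian law.

Fix $\lambda\in(\beta,\beta_c)$. I claim that for each $\eta>0$,

$$Z_\beta\le e^{\eta n}\,\mathbb EZ_\beta\quad\text{w.o.p. under }\mathbb P^\lambda. \tag{6}$$

Under $\mathbb P^\lambda$, the variable $\ln Z_\beta$ has Gaussian concentration about a mean that does not depend on $x^*$. Suppose this mean exceeded $\ln\mathbb EZ_\beta+\eta n/2$ for infinitely many $n$. Then the event $\{Z_\beta\le e^{\eta n/4}\mathbb EZ_\beta\}$ would have planted probability at most $e^{-cn}$ for those $n$.

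Under the standard law, however, this event has probability tending to 1 by Markov's inequality. So does the event that the density exceeds $e^{-cn/2}$, because $\lambda<\beta_c$. The planted probability is then at least $e^{-cn/2}/2$, a contradiction. Concentration now gives (6).

**Concentration of $L$.** Plant with strength $\beta$, using the same $G$ and $x^*$. Choose $q_0>0$ so small that $R^p\le q_0$ implies $\beta^2R^p\le R^2/4$. Split $L=L_1+L_2$ into the contributions of configurations with $R(x^*,\cdot)^p\le q_0$ and of the rest.

Raising the strength from $\beta$ to $\lambda$ multiplies each term of $L_2$ by at least $e^{\beta(\lambda-\beta)q_0n}$. By (6), the event $\mathcal G=\{L_2\le e^{-cn}\}$ holds w.o.p. under $\mathbb P^\beta$, for some $c>0$.

For the other part, let $R$ be the overlap of two uniform configurations. The variable $\sqrt nR$ is sub-Gaussian with parameter 1, so

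$$\mathbb E^\beta L_1=\mathbb E_R\big[e^{\beta^2nR^p}\mathbf 1\{R^p\le q_0\}\big]\le1+\beta^2\,\mathbb E_R\big[n|R|^pe^{nR^2/4}\big]=1+O(n^{1-p/2}).$$

Put $L'=L\,\mathbb P^\beta(\mathcal G\,|\,J)\le L$. Then $\mathbb EL'=\mathbb P^\beta(\mathcal G)\ge1-e^{-cn}$, and

$$\mathbb EL'^2\le\mathbb E[LL']=\mathbb E^\beta[L\mathbf 1_{\mathcal G}]\le1+O(n^{1-p/2}).$$

It follows that

$$\xi:=\mathbb E|L-1|\le\mathbb E(L-L')+\sqrt{\mathbb E(L'-1)^2}=O(n^{-(p-2)/4}).$$

**Many seeds.** Comparing Gaussian densities gives

$$\frac{d\mathsf Q_k}{d\mathsf P_k}=L^{-k}\exp\Big(\beta^2n\sum_{i<j}R(x^i,x^j)^p\Big).$$

Under $\mathsf P_k$ the seeds are independent and uniform. Adding them one at a time shows that the law of $J$ is within total variation distance $k\xi$ of the standard law.

For $a,a'\ge0$ we have $(1-aa')_+\le(1-a)_++(1-a')_+$. Also $(1-L^{-k})_+\le\min\{1,k|L-1|\}$. Hence

$$d_{\mathrm{TV}}(\mathsf P_k,\mathsf Q_k)=\mathbb E_{\mathsf P_k}\Big(1-\frac{d\mathsf Q_k}{d\mathsf P_k}\Big)_+\le2k\xi+O(k^2n^{1-p/2}).$$

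For $k\le n^{(p-6)/4}$ this is $O(1/n)$, which proves Lemma 6. ∎
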